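# Multi-Antenna Dual-Blind Deconvolution without Waveform Subspaces: $K+1$ Antennas Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A passive receiver in a shared band observes overlaid radar and communications signals and knows neither their waveforms nor their channels. Existing guarantees for this *dual-blind deconvolution* (DBD) problem assume that every waveform lies in a low-dimensional subspace known to the receiver. We show that an antenna array makes this assumption unnecessary, and we determine how large the array must be. Suppose that $I$ radars and $K$ multicarrier transmitters reach the receiver over $S$ off-the-grid paths, at least two per transmitter. Then $K+1$ antennas are necessary and sufficient to identify a generic scene, however many radars, targets and paths it contains. The array may be uncalibrated. With $K+1$ antennas, $M\ge3$ subcarriers and $P\ge48K$ pulses, the required number of samples $MP$ is $IM+KS$, up to an absolute constant. For independent symbols and separated paths, we also give an algorithm that uses $K+1$ antennas, converges to the exact scene, and is stable under noise. Its sample size and running time are polynomial for fixed $K$. In particular, two antennas solve the original problem of one radar and one transmitter.

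## 1. Introduction

Radar and communications systems increasingly occupy the same spectrum. A passive receiver that cooperates with neither system must separate their signals, locate the targets and demodulate the messages without being told what was sent. Vargas et al. [2] formulated this task as DBD, and Jacome et al. [1] extended it to a uniform linear array (ULA) of $N_R$ antennas.

The guarantees in [1,2] require the radar pulse and each message to lie in a *known* random subspace of dimension $J$. The same assumption underlies blind super-resolution [3,4,5]. For $L$ targets, $Q$ communications paths and incoherence $\mu$, the main theorem of [1] states that atomic norm minimization succeeds when $MPN_R$ exceeds $\mu J\max(L,Q)$ times three logarithmic factors. The analysis of several emitters under antenna gain and phase errors is left open there.

An uncooperative emitter, however, does not disclose a subspace, and a fully loaded orthogonal frequency-division multiplexing (OFDM) signal does not lie in one. In this paper, we ask whether the array can replace the subspace, and how many antennas and samples this takes.

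Several earlier works exploit multiple receivers. For time-invariant finite impulse response channels, one more sensor than sources is the classical requirement for blind identification [6,7]. Basis expansion methods treat time-varying channels through cyclic moments and diversity [8]. The closest sparse result is due to Mulleti, Lee and Eldar [9]. They identify two coprime, on-grid, $S$-sparse filters driven by one unknown source from $2S^2$ Fourier samples per channel, against a lower bound of $2S$. Off the grid, the uniqueness results of [10] assume infinitely many snapshots, and [11] proposes a method for a single source. Recent work treats one filter with jointly sparse on-grid inputs [12], and single-path OFDM sources with a known constellation [13]. None of these results separates unknown radar and communications waveforms over off-the-grid multipath.

Our main contributions are:

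**1) The exact number of antennas.** Each communications transmitter costs one antenna, and a single further antenna suffices for all radars and all paths. With fewer antennas, the data are consistent with every radar scene.

**2) Order-optimal sample complexity.** With $K+1$ antennas, the sufficient and necessary numbers of samples differ by an absolute constant. They are linear in the number of paths and involve no subspace dimension, incoherence, separation or logarithm.

**3) Efficient exact recovery.** For independent symbols of unknown distribution, a polynomial-time algorithm attains the minimal number of antennas.

**4) Practical issues.** Both results allow multiple emitters and unknown gain and phase errors, which need not be small. The algorithm is stable under additive noise.

We use three known ideas. The symbols are eliminated by a determinant, which for two antennas is the cross-relation of [6] with a radar term added. Competing explanations are compared through tangent spaces, as in tensor identifiability [14]. The algorithm is initialized by cyclic moments [8]. The main new step shows that the tangent space determines every individual path signal, even when the paths far outnumber the antennas.

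Section 2 describes the model. Section 3 states the identifiability results, and Section 4 gives the algorithm. Sections 5 and 6 contain the proofs, and Section 7 concludes.

Throughout, $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$, and distances between frequencies are taken modulo 1. The canonical vectors are $\mathbf e_0,\mathbf e_1,\dots$, and $[\mathbf v]_m$ is the $m$-th entry of $\mathbf v$. The norm $\|\cdot\|$ is Euclidean or Frobenius. For a sequence $Z$ of length $P$, we put $\|Z\|_P^2=P^{-1}\sum_p\|Z(p)\|^2$. Products of functions are pointwise.

## 2. System Model

We use the sampled frequency-domain model of [1], including its multiple-emitter extension. Samples are indexed by the subcarrier $0\le n<M$ and the pulse or message $0\le p<P$.

### 2.1. Transmit signals

There are $I\ge1$ radars and $K\ge1$ communications transmitters, together called *emitters*. Radar $j$ repeats a pulse with unknown spectrum $s_j(n)$. Transmitter $i$ sends unknown symbols $g_i(n,p)$. These waveforms range over all of $\mathbb C^M$ and $\mathbb C^{M\times P}$, respectively.

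### 2.2. Channels

Radar $j$ has a nonempty set of paths $\mathcal R_j$, and transmitter $i$ has a nonempty set of paths $\mathcal C_i$. The sizes of these sets are known. There are $L$ radar paths and $Q$ communications paths, and $S=L+Q$. Path $k$ has delay $\tau_k$ and Doppler frequency $\nu_k$ in $\mathbb R/\mathbb Z$, and a spatial signature $\mathbf a_k\in\mathbb C^{N_R}$. The channels are

$$
\mathbf h^{\rm r}_j(n,p)=\sum_{k\in\mathcal R_j}\chi(n\tau_k+p\nu_k)\,\mathbf a_k,\qquad
\mathbf h_i(n,p)=\sum_{k\in\mathcal C_i}\chi(n\tau_k+p\nu_k)\,\mathbf a_k .
$$

A ULA with complex antenna gains $\gamma_m\neq0$ has

$$
[\mathbf a_k]_m=\alpha_k\gamma_m\chi(m\beta_k),\tag{1}
$$

where $\alpha_k$ is the amplitude and $\beta_k$ the direction of arrival (DoA). We treat the signatures as arbitrary unknown vectors, so calibration is never used.

### 2.3. Overlaid multi-antenna receiver

Let $w_k$ be the waveform of the emitter of path $k$, and put $f_k=w_k\,\chi(n\tau_k+p\nu_k)$. The noiseless observation is

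$$
\mathbf y=\underbrace{\sum_{j=1}^I s_j\mathbf h^{\rm r}_j}_{\mathbf r}+\sum_{i=1}^K g_i\mathbf h_i=\sum_{k=1}^S f_k\mathbf a_k .\tag{2}
$$

We call $f_k\mathbf a_k$ a *path signal* and write $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$. A *scene* is a choice of all waveforms and path parameters.

For any one emitter with waveform $w$, the substitution

$$
(w,\mathbf a_k,\tau_k,\nu_k)\mapsto\big(\lambda^{-1}\chi(-n\tau-p\nu)\,w,\ \lambda\mathbf a_k,\ \tau_k+\tau,\ \nu_k+\nu\big)\tag{3}
$$

leaves every path signal unchanged. Here $\lambda\ne0$, and $\nu=0$ for a radar. No receiver can resolve (3) without information about the waveforms.

**Definition 1.** Two scenes are *equivalent* if they differ by substitutions (3) and by relabeling. A scene is *identifiable* if every scene with the same observation is equivalent to it.

Identifiability determines all path signals, the radar Doppler frequencies, and the relative delays and Doppler frequencies within each emitter. Under (1), it also determines the DoAs if the gains are known, and their differences otherwise.

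## 3. Recovery without Waveform Subspaces

### 3.1. Necessary conditions

**Proposition 2.** *Almost every scene fails to be identifiable unless all of the following hold:*

(a) $N_R\ge K+1$;

(b) $|\mathcal C_i|\ge2$ *for every* $i$;

(c) $(N_R-K)MP\ge IM+(N_R-1)S$.

*Proof.* (a) If $N_R\le K$, choose communications channels whose matrix $\mathbf H'(n,p)$ has full row rank at every sample. This is possible even under (1). For any radar signal $\mathbf r'$, the equations $\mathbf H'\mathbf g'=\mathbf y-\mathbf r'$ can then be solved for the symbols.

(b) Suppose $\mathcal C_i=\{q\}$, and let $\ell$ be a radar path. Add $c\,\mathbf a_q$ to $\mathbf a_\ell$ and subtract $c f_\ell\,\chi(-n\tau_q-p\nu_q)$ from $g_i$. This preserves $\mathbf y$ and, for almost every scene, changes $\mathbf r$.

(c) Scenes form a connected real-analytic manifold of dimension $d=2KMP+2IM+(2N_R+2)S$. The observation map has locally constant rank near almost every scene. Its fiber there contains a manifold of dimension at least $d-2N_RMP$. An equivalence class has dimension at most $3I+4K\le4S$. Identifiability therefore requires $d-2N_RMP\le4S$, which is (c). ∎

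### 3.2. Performance analysis

Our main result shows that these conditions are also sufficient, up to a constant in (c) at the minimal array size.

**Theorem 3.** *Let $N_R\ge K+1$, $M\ge3$ and $|\mathcal C_i|\ge2$ for all $i$. If*

$$
MP\ \ge\ 12\,(I+2K)\,M+36\,KS,\tag{4}
$$

*then almost every scene is identifiable. More precisely, the exceptions lie in the zero set of a nonzero polynomial in the waveforms, the numbers $\chi(\tau_k),\chi(\nu_k)$, and the first $K+1$ entries of the signatures.*

*Proof.* See Section 5. ∎

Only the true scene is required to be generic. Its competitors are arbitrary.

For $P\ge48K$, condition (4) follows from $MP\ge72(IM+KS)$. For $N_R=K+1$, Proposition 2 requires $MP\ge IM+KS$. The two bounds thus agree up to an absolute constant. In the setting of [1], we obtain the following.

**Corollary 4.** *Consider one radar with $L$ targets, one transmitter with $Q\ge2$ paths, and a ULA with $N_R\ge2$ antennas and any fixed nonzero gains. If $M\ge3$ and*

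$$
M(P-36)\ge36(L+Q),
$$

*then the scene is identifiable for almost all waveforms, amplitudes, delays, Doppler frequencies and DoAs. With one antenna, no scene is identifiable.*

*Proof.* A polynomial that vanishes on all vectors $\alpha(\gamma_0,\gamma_1\chi(\beta))$ vanishes on $\mathbb C^2$. Hence the polynomial of Theorem 3 restricts to a nonzero real-analytic function of the ULA parameters. The last statement was shown in the proof of Proposition 2(a). ∎

## 4. Efficient Recovery with Noise and Array Errors

Let $N_R=K+1$, $M\ge2$ and $|\mathcal C_i|\ge2$ for all $i$. We process each subcarrier separately and suppress $n$:

$$
\mathbf y(p)=\sum_{\ell\ \rm radar}\mathbf c_\ell\,\chi(p\nu_\ell)+\sum_{i=1}^Kg_i(p)\sum_{q\in\mathcal C_i}\mathbf c_q\,\chi(p\nu_q)+\boldsymbol\omega(p).
$$

Here $\mathbf c_\ell=s_j(n)\chi(n\tau_\ell)\mathbf a_\ell$ for $\ell\in\mathcal R_j$, $\mathbf c_q=\chi(n\tau_q)\mathbf a_q$, and $\boldsymbol\omega$ is noise. We assume the following for known $\kappa\ge2$ and $\Delta>0$.

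**(A1)** On every subcarrier, $1/\kappa\le\|\mathbf c_k\|\le1$ for all paths. Any $K+1$ distinct communications paths satisfy $|\det[\mathbf a_{q_0},\dots,\mathbf a_{q_K}]|\ge1/\kappa$.

**(A2)** The symbols are independent, with mean zero, variance one and modulus at most $\kappa$. Their distributions are unknown.

**(A3)** Consider the sums $\nu_k+\nu_{q_1}+\dots+\nu_{q_K}$, where $k$ is any path and $q_i\in\mathcal C_i$. Sums belonging to different multisets $\{k,q_1,\dots,q_K\}$ are at least $\Delta$ apart.

Under (1), the determinant in (A1) is a scaled Vandermonde determinant, so the condition expresses separation of the DoAs. Assumption (A2) includes the standard constellations. For independent uniform Doppler frequencies, a union bound gives (A3) with $\Delta=\delta S^{-2K-2}$ and probability at least $1-\delta$.

### 4.1. Algorithm

Put $\Lambda=(\kappa S)^K$ and $\eta=\Lambda^{-C_0}$, where $C_0$ is a large absolute constant. Let $\Xi$ be a uniform frequency grid whose size is a power of two between $P/\eta$ and $2P/\eta$. For a sequence $Z$, define

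$$
\widehat Z(\xi)=P^{-1}\sum_pZ(p)\chi(-p\xi).
$$

To *pick a peak* is to record a remaining grid point $\xi$ that maximizes $\|\widehat Z(\xi)\|$, record $\widehat Z(\xi)$, and delete all grid points within $\Delta/2$ of $\xi$.

**Step 1: coarse radar estimate.** Pick $L$ peaks of $\mathbf y$. They estimate the pairs $(\nu_\ell,\mathbf c_\ell)$. Subtract the estimated radar signal from $\mathbf y$ and call the result $\mathbf z$.

**Step 2: coarse communications estimate.** With $\mathbf G_{qq'}=\mathbf c_q\mathbf c_{q'}^H$, the covariance of the communications signal is

$$
\sum_i\mathbf h_i\mathbf h_i^H=\sum_q\mathbf G_{qq}+\sum_i\sum_{q\ne q'\in\mathcal C_i}\mathbf G_{qq'}\,\chi\big(p(\nu_q-\nu_{q'})\big).\tag{5}
$$

Pick $1+\sum_i|\mathcal C_i|(|\mathcal C_i|-1)$ peaks of $\mathbf z\mathbf z^H$. The peak nearest zero estimates $\sum_q\mathbf G_{qq}$, and the others estimate the remaining terms. Apply the following exact identities to these estimates.

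(i) Let $\boldsymbol\Pi_q$ be the orthogonal projector onto $\mathbb C\mathbf c_q$. For $\mathbf G=\mathbf G_{qq'}$, we have $\boldsymbol\Pi_q=\mathbf G\mathbf G^H/\|\mathbf G\|^2$ and $\boldsymbol\Pi_{q'}=\mathbf G^H\mathbf G/\|\mathbf G\|^2$. Assign estimated projectors to the same path when they are within $1/(2\kappa)$. Assign paths joined by a peak to the same transmitter.

(ii) If a transmitter has distinct paths $q,q',q''$, then $\|\mathbf c_q\|^2=\|\mathbf G_{qq'}\|\,\|\mathbf G_{qq''}\|/\|\mathbf G_{q'q''}\|$. Obtain the remaining powers by least squares from $\sum_q\mathbf G_{qq}=\sum_q\|\mathbf c_q\|^2\boldsymbol\Pi_q$. This gives each $\mathbf G_{qq}$.

(iii) For each transmitter, choose a reference path $o$ and an index $m$ maximizing the estimate of $[\mathbf G_{oo}]_{mm}$. Normalize its channel by

$$
\nu_o=0,\qquad[\mathbf c_o]_m=1,\tag{6}
$$

absorbing the change into its symbols. The normalized frequencies are $\nu_q-\nu_o$, and the normalized coefficients are $\mathbf G_{qo}\mathbf e_m/[\mathbf G_{oo}]_{mm}$.

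**Step 3: refinement.** Let $\vartheta$ collect the real and imaginary parts of the $\mathbf c_k$ and the numbers $\theta_k=P\nu_k$, omitting the coordinates fixed by (6). Define

$$
F(\vartheta)(p)=\det\big[\mathbf y(p)-\mathbf r_\vartheta(p),\ \mathbf h_{1,\vartheta}(p),\dots,\mathbf h_{K,\vartheta}(p)\big].
$$

Without noise, $F$ vanishes at the true parameter $\vartheta^\star$ for every choice of symbols. Starting from the estimate $\vartheta_0$ of Steps 1 and 2, iterate

$$
\vartheta_{t+1}=\vartheta_t-F'(\vartheta_t)^\dagger F(\vartheta_t),
$$

where $\dagger$ is the pseudoinverse over the reals.

### 4.2. Performance analysis

**Theorem 5.** *There are absolute constants $C_0,C$ with the following property. Assume (A1)–(A3), let $0<\delta<1$, and suppose that*

$$
P\ge\Lambda^{C}\big(\Delta^{-1}+\log(MP/\delta)\big).\tag{7}
$$

*With probability at least $1-\delta$, for every noise satisfying $\varepsilon:=\max_n\|\boldsymbol\omega(n,\cdot)\|_P\le\Lambda^{-C}$, Step 2 groups the paths correctly and, after relabeling,*

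$$
\|\vartheta_t-\vartheta^\star\|\le2^{-2^t}+\Lambda^C\varepsilon
$$

*on every subcarrier and for all $t\ge0$. The total cost is at most $\Lambda^CMP(t+\log P)$ arithmetic operations.*

*Proof.* See Section 6. ∎

Thus the unknown symbols cause no error floor: without noise, the iterates converge to the exact parameters from a finite record.

**Remark 6.** The number of antennas remains optimal for random symbols. Suppose $N_R\le K$, the independent symbols have densities, and $\mathbf H$ has full row rank at every sample. Then $\mathbf y$ has a density, and changing $\mathbf r$ translates it. Translation is continuous in $L^1$, so distinct radar scenes can produce distributions that are arbitrarily close in total variation. No estimator recovers both exactly with probability $2/3$.

### 4.3. Waveform recovery

Match radar paths across subcarriers by their Doppler frequencies, and communications paths by their projectors. The vectors $\mathbf c_\ell(n)$ give all radar path signals. For a single radar, they give the pulse and relative delays up to (3). With a common choice of $(o,m)$, the communications coefficients are $\chi(n(\tau_q-\tau_o))\mathbf a_q/[\mathbf a_o]_m$, so consecutive subcarriers give the relative delays.

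Finally, $\mathbf g=\mathbf H^\dagger(\mathbf y-\mathbf r)$ recovers the symbols in the noiseless case wherever $\mathbf H(n,p)$ has full column rank. This rank condition is needed for unrestricted symbols even when the channels are known.

## 5. Proof of Theorem 3

We work with the first $K+1$ antennas until Section 5.4. Replace $\chi(\tau_k)$ and $\chi(\nu_k)$ by arbitrary nonzero complex *nodes* $z_k$ and $\zeta_k$, so that $f_k=w_kz_k^n\zeta_k^p$. Scenes $\Theta$ now form a smooth irreducible variety, and (2) defines a polynomial map $\Phi(\Theta)=\mathbf y$.

A property is *generic* if it holds outside the zero set of a nonzero polynomial. Such a zero set still has measure zero when the nodes are restricted to the unit circle.

### 5.1. The tangent space

Let $T(\Theta)$ be the range of the derivative of $\Phi$. It is spanned by

$$
u\,\mathbf h_i,\qquad v\,\mathbf h_j^{\rm r},\qquad f_k\mathbf e_m,\qquad nf_k\mathbf a_k,\qquad pf_k\mathbf a_k,\tag{8}
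$$

where $u=u(n,p)$ and $v=v(n)$ are arbitrary and $0\le m\le K$.

**Lemma 7.** *For generic $\Theta$, every $\Theta'$ with $\Phi(\Theta')=\Phi(\Theta)$ satisfies $T(\Theta')\subseteq T(\Theta)$.*

*Proof.* Let $\mathcal X$ be the Zariski closure of the image of $\Phi$. We use two standard facts [15, Lecture 14]: the singular points of $\mathcal X$ form a proper subvariety, and over $\mathbb C$ the generic rank of the derivative of $\Phi$ is $\dim\mathcal X$. For generic $\Theta$, the space $T(\Theta)$ is therefore the whole tangent space of $\mathcal X$ at $\Phi(\Theta)$. That space contains the range of the derivative at every preimage. ∎

### 5.2. Eliminating the symbols

For a vector or vector-valued function $\mathbf v$, define the scalar function

$$
\langle\mathbf v\rangle=\det[\mathbf v,\mathbf h_1,\dots,\mathbf h_K].
$$

This operation commutes with multiplication by scalar functions and annihilates $u\mathbf h_i$.

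Designate one path of each radar as its *anchor*. Designate two paths of each transmitter as its *first* and *second anchors*. Put $m_k=i$ if $k$ is the first anchor of transmitter $i$, and $m_k=0$ otherwise. Generically, $[\mathbf a_k]_{m_k}\ne0$ for all $k$.

Let $X=2^n$, $Y=2^p$ and $M_0=\lfloor M/2\rfloor$. By the confluent Vandermonde determinant,

$$
\mathcal B=\{X^a:0\le a<M-M_0\}\cup\{nX^a:0\le a<M_0\}
$$

is a basis of the functions of $n$. Let $\mathcal G$ be the list of all functions

$$
\phi\,\langle\mathbf h_j^{\rm r}\rangle\ \ (\phi\in\mathcal B),\qquad f_k\langle\mathbf e_m\rangle,\qquad nf_k\langle\mathbf a_k\rangle,\qquad pf_k\langle\mathbf a_k\rangle,
$$

with the following omissions:

- For a radar anchor $k$, omit $f_k\langle\mathbf e_0\rangle$ and $nf_k\langle\mathbf a_k\rangle$.
- For a second anchor $k$, omit $f_k\langle\mathbf e_0\rangle$, $nf_k\langle\mathbf a_k\rangle$ and $pf_k\langle\mathbf a_k\rangle$.

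We have the identities

$$
\sum_{k\in\mathcal R_j}f_k\langle\mathbf a_k\rangle=s_j\langle\mathbf h_j^{\rm r}\rangle,\qquad\sum_{k\in\mathcal C_i}f_k\langle\mathbf a_k\rangle=0.
$$

Multiplying the first by $1,n$ and the second by $1,n,p$ expresses each omitted function through the retained ones. By (8), a generic scene therefore satisfies

$$
\langle\mathbf v\rangle\in\operatorname{span}\mathcal G\quad\text{for all }\mathbf v\in T(\Theta).\tag{9}
$$

Let $\mathcal G'$ be the list of functions $pf_k\langle\mathbf e_m\rangle$ with $m\ne m_k$. Finally, define

$$
\mathcal W=\{f:\ f\langle\mathbf e_m\rangle\in\operatorname{span}\mathcal G\ \text{ for }m=0,\dots,K\}.
$$

**Lemma 8.** *Under (4), a generic scene has the following properties:*

(i) *The members of $\mathcal G$ and $\mathcal G'$ together are linearly independent.*

(ii) *The functions $f_1,\dots,f_S$ form a basis of $\mathcal W$.*

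Thus $\mathcal W$ is the signal subspace that an array of $S$ antennas would observe directly.

### 5.3. Proof of Lemma 8

**Reduction to one example.** By (9), every $f_k$ belongs to $\mathcal W$. The list $\mathcal G$ contains every $f_k\langle\mathbf e_1\rangle$, so (i) implies that the $f_k$ are independent. Regard $\mathcal G$ as a matrix. It then suffices to prove (i) together with the following statement.

(ii′) The system $f\langle\mathbf e_m\rangle=\mathcal G\mathbf x_m$, $0\le m\le K$, in the unknowns $(f,\mathbf x_0,\dots,\mathbf x_K)$ has a solution space of dimension at most $S$.

Both (i) and (ii′) are lower bounds on ranks of matrices with polynomial entries. They hold generically if they hold for one scene.

We may also verify them in a limit. Multiply the non-anchor terms inside all channels $\mathbf h_i,\mathbf h^{\rm r}_j$ by $\sigma$, leaving the explicit factors $f_k,\mathbf a_k$ in the lists unchanged. If the rank bounds hold at $\sigma=0$, they hold for some $\sigma\ne0$. The lists then agree, up to nonzero scalar factors, with those of the scene whose non-anchor signatures are $\sigma\mathbf a_k$. We therefore set $\sigma=0$, so that the channels contain only anchors.

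**Construction.** Put $d_0=0$ and $d_i=K+i-1$ for $1\le i\le K$. Let

$$
D_+=\{K,\dots,2K-1\},\qquad D=\{0\}\cup D_+ .
$$

Divide the exponents $0,\dots,6KB-1$ of $Y$ into $B$ consecutive *bands* of length $6K$, where

$$
B=\Big\lceil\frac{I}{\min(K,M_0)}\Big\rceil+\Big\lceil\frac{S-I-K}{M_0}\Big\rceil .
$$

Since $M_0\ge M/3$, we have $KB\le2K+I+3KS/M$. Condition (4) gives $12KB\le P$. By the confluent Vandermonde determinant in $p$, the *monomials*

$$
\phi Y^b,\qquad p\,\phi Y^b\qquad(\phi\in\mathcal B,\ 0\le b<6KB)\tag{10}
$$

are linearly independent on the sampling grid.

Reserve the first $\lceil I/\min(K,M_0)\rceil$ bands for radars. A *slot* is a monomial $U=X^aY^{b_0}$, where $0\le a<M_0$ and $b_0$ is the first exponent of one of the other bands. There are at least $S-I-K$ slots. Give a different slot to each of the $K$ transmitters and each of the $S-I-2K$ non-anchor paths. Choose the parameters as follows.

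- Give each radar a different pair $(b_0,a)$, where $b_0$ starts a radar band and $0\le a<\min(K,M_0)$. Its pulse is $X^a$. Its anchor has nodes $(1,2^{b_0+a})$ and signature $\mathbf e_0$.
- Transmitter $i$ has its slot $U$ as waveform. Its first anchor has nodes $(1,1)$ and signature $\mathbf e_i$. Its second anchor has nodes $(1,2^{d_i})$ and signature $-\mathbf e_0$.
- Each non-anchor path has signature $\mathbf e_0$ and nodes chosen so that $f_k$ equals its slot $U$. This is possible because every waveform is a product of powers of $X$ and $Y$.

Now $\mathbf h_i=\mathbf e_i-Y^{d_i}\mathbf e_0$, and hence $\langle\mathbf e_m\rangle=Y^{d_m}$. With $E_i=D\cup(d_i+D_+)$, the lists are:

| Origin | Members of $\mathcal G$ | Members of $\mathcal G'$ |
|---|---|---|
| A radar and its anchor | $\phi Y^{b_0+a}$ $(\phi\in\mathcal B)$; $X^aY^{b_0+a+d}$ $(d\in D_+)$; $pX^aY^{b_0+a}$ | $pX^aY^{b_0+a+d}$ $(d\in D_+)$ |
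| Anchors of transmitter $i$ | $UY^d$ $(d\in E_i)$; $nUY^{d_i}$; $pUY^{d_i}$ | $pUY^d$ $(d\in E_i\setminus\{d_i\})$ |
| A non-anchor path | $UY^d$ $(d\in D)$; $nU$; $pU$ | $pUY^d$ $(d\in D_+)$ |

**Verification of (i).** The sets $D$ and $d_i+D_+$ are disjoint. In a radar band, the exponents $a<K$ differ from all exponents $a'+d\ge K$. Every exponent in the table is at most $4K-2$ beyond the start of its band. Thus the entries are distinct monomials from (10), and (i) holds.

**Verification of (ii′).** By (i), the function $f$ determines the $\mathbf x_m$. We must bound the dimension of the space of $f$ with $Y^df\in\operatorname{span}\mathcal G$ for all $d\in D$.

Taking $d=0$ shows that $f$ is a combination of monomials in $\mathcal G$. Multiplication by $Y^d$ maps these injectively into (10) and preserves their bands. Consequently, every monomial occurring in $f$ must remain in $\mathcal G$ after multiplication by each $Y^d$.

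Fix a band and a factor $\phi$ or $p\phi$. Let $E$ be the set of exponents that occur with this factor in $\mathcal G$, measured from the start of the band. We need all $b$ with $b+D\subseteq E$. There are none if $|E|\le1$. This disposes of every factor $p\phi$, and of $\phi=nX^a$ outside the radar bands. Three cases remain.

- For a non-anchor path, $E=D$, so $b=0$.
- For transmitter $i$, $E=E_i$. If $b\neq0$, then $b\ge K$, so all elements of $b+D_+$ are at least $2K$. Thus $b+D_+\subseteq d_i+D_+$, and $b=d_i$.
- In a radar band, all elements of $b+D_+$ are at least $K$. Hence $\phi=X^a$ is the pulse of a radar in that band, and $b+D_+\subseteq a+D_+$. Thus $b=a$.

The number of possible monomials is $(S-I-2K)+2K+I=S$. This proves (ii′). ∎

### 5.4. Identifying the paths and emitters

Take a generic $\Theta$ satisfying (9) and Lemmata 7 and 8. We may also assume that:

- its signatures are pairwise linearly independent and its waveforms vanish nowhere;
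- no ratio of the waveforms of two emitters has the form $\lambda z^n\zeta^p$;
- no $g_i$ has the form $v(n)\zeta^p$.

The last two conditions are generic because $M,P\ge3$. Indeed, functions of the excluded forms satisfy $u(0,0)u(2,0)=u(1,0)^2$ and $u(0,0)u(0,2)=u(0,1)^2$, respectively.

Let $\Phi(\Theta')=\Phi(\Theta)$, and let $f'\mathbf a'$ be a nonzero path signal of $\Theta'$. By (8) and Lemma 7, $T(\Theta)$ contains every $f'\mathbf e_m$. Equation (9) gives $f'\in\mathcal W$, so

$$
f'=\sum_kx_kf_k .
$$

The space $T(\Theta)$ also contains $pf'\mathbf a'$. Hence $\sum_kx_k\,pf_k\langle\mathbf a'\rangle\in\operatorname{span}\mathcal G$. For each $k$, expand

$$
\mathbf a'=t_k\mathbf a_k+\sum_{m\ne m_k}t_{km}\mathbf e_m .
$$

Since $pf_k\langle\mathbf a_k\rangle\in\operatorname{span}\mathcal G$, Lemma 8(i) forces $x_kt_{km}=0$ for all $k$ and $m\ne m_k$. Thus $\mathbf a'$ is parallel to $\mathbf a_k$ whenever $x_k\ne0$. This can happen for only one $k$. Therefore $f'\mathbf a'$ is a multiple of a single true path signal.

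The $S$ true path signals are linearly independent, and their sum equals the sum of the $S$ path signals of $\Theta'$. Each must therefore be matched exactly once. After relabeling, $f'_k=\lambda_kf_k$ with $\lambda_k\ne0$. Independence of the $f_k$ and (2) now give $\lambda_k\mathbf a'_k=\mathbf a_k$ on all $N_R$ antennas.

If two paths share an emitter in $\Theta'$, the ratio of their functions $f_k$ has the form $\lambda z^n\zeta^p$. They therefore share an emitter in $\Theta$. Both scenes have $I+K$ nonempty groups of paths, so the groupings coincide. A radar path of $\Theta'$ has $f'_k$ of the form $v(n)\zeta^p$, so it is a radar path of $\Theta$. By counting, the types of all emitters agree.

Finally, the paths of one emitter satisfy

$$
w'/w=\lambda_k\,(z_k/z_k')^n\,(\zeta_k/\zeta_k')^p .
$$

The left side does not depend on $k$, so neither do $\lambda_k$, $z_k/z_k'$ and $\zeta_k/\zeta_k'$. For a radar it does not depend on $p$, so $\zeta_k'=\zeta_k$. For nodes on the unit circle, this is exactly (3). ∎

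## 6. Proof of Theorem 5

In this section, $a\lesssim b$ and $a=O(b)$ mean $|a|\le\Lambda^cb$ for an absolute constant $c$ independent of $C_0$ and $C$. We first choose $C_0$ large and then choose $C$ large. In particular, $\varepsilon\le\eta$ and $1/(P\Delta)\le\eta$.

Let $\mathbf z_0=\sum_ig_i\mathbf h_i$. The entries of the Fourier transforms of $\mathbf z_0$ and $\mathbf z_0\mathbf z_0^H$ are averages of $P$ independent terms of size $O(1)$. There are $O(MP/\eta)$ such averages over all subcarriers and grid points. By Hoeffding's inequality and (7), all are within $\eta$ of their means with probability at least $1-\delta/2$. We use this event in Section 6.1.

### 6.1. Initialization

**Lemma 9.** *Let $Z_0(p)=\sum_{k=1}^N\mathbf v_k\chi(p\xi_k)$, where $N\lesssim1$, $1\lesssim\|\mathbf v_k\|\lesssim1$, and the $\xi_k$ are $\Delta$-separated. Suppose $\max_\Xi\|\widehat Z-\widehat Z_0\|\lesssim\rho$, where $\eta\le\rho\le\eta^{1/2}$. Then the first $N$ peaks $\widetilde\xi_k$ of $Z$ satisfy, after relabeling,*

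$$
P|\widetilde\xi_k-\xi_k|+\|\widehat Z(\widetilde\xi_k)-\mathbf v_k\|\lesssim\sqrt\rho .
$$

*Proof.* For $|x|\le1/2$, the Dirichlet kernel $\psi(x)=P^{-1}\sum_p\chi(px)$ satisfies

$$
|\psi(x)|\le\frac1{2P|x|},\qquad|\psi(x)-1|\le\pi P|x|,\qquad1-|\psi(x)|\ge c'\min(1,P^2x^2)
$$

with an absolute constant $c'>0$. If $\xi_k$ is the frequency nearest to $\xi\in\Xi$, the first bound gives

$$
\widehat Z(\xi)=\mathbf v_k\psi(\xi_k-\xi)+O(\rho).\tag{11}
$$

Suppose the previous peaks are within $1/P$ of distinct frequencies, which we call found. All grid points within $\Delta/4$ of a found frequency have been deleted. All those within $\Delta/4$ of any other frequency remain. The next peak $\xi$ therefore satisfies $\|\widehat Z(\xi)\|\ge\|\mathbf v_k\|-O(\rho)$ for every $k$ not yet found.

If the frequency nearest to $\xi$ were already found, (11) would give $\|\widehat Z(\xi)\|\lesssim\rho$, a contradiction. So the nearest frequency $\xi_k$ is new, and $1-|\psi(\xi_k-\xi)|\lesssim\rho$. The last two kernel bounds give the stated estimates and continue the induction. ∎

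**Lemma 10.** *Step 2 groups the paths correctly, and $\|\vartheta_0-\vartheta^\star\|\lesssim\eta^{1/4}$.*

*Proof.* Varying only $k$ in (A3) shows that the Doppler frequencies are $\Delta$-separated. Lemma 9 with $\rho=\eta$ gives radar errors $O(\eta^{1/2})$. Hence $\|\mathbf z-\mathbf z_0\|_P\lesssim\eta^{1/2}$. By the Cauchy–Schwarz inequality, the Fourier transform of $\mathbf z\mathbf z^H$ is within $O(\eta^{1/2})$ of that of (5) on $\Xi$.

The frequencies in (5) are also $\Delta$-separated. Their separation from zero was just noted. For different ordered pairs $(q,q')$ and $(u,u')$, the difference of the frequencies is $(\nu_q+\nu_{u'})-(\nu_{q'}+\nu_u)$. Adding common terms turns this into a difference covered by (A3). Lemma 9 therefore estimates every term of (5) with error $O(\eta^{1/4})$.

By (A1) and Hadamard's inequality, each communications vector $\mathbf c_q$ has distance at least $1/\kappa$ from the span of any $K$ others. In particular, $\|\boldsymbol\Pi_q-\boldsymbol\Pi_{q'}\|\ge1/\kappa$ for $q\ne q'$. Thus Step 2(i) is correct.

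The least-squares problem in Step 2(ii) involves at most $2K$ paths. Fix one of them, $q$. Cover the others by two sets, each consisting of $K$ communications paths different from $q$. Let $\mathbf u,\mathbf v$ be unit normals to the two spans. Then $\mathbf u^H\boldsymbol\Pi_{q'}\mathbf v=0$ for each of the others, while $|\mathbf u^H\boldsymbol\Pi_q\mathbf v|\ge\kappa^{-2}$. The least singular value of this problem is therefore $\gtrsim1$.

The reference entry selected in Step 2(iii) satisfies, before normalization,

$$
|[\mathbf c_o]_m|^2\ge\frac{1}{2(K+1)\kappa^2}.\tag{12}
$$

All denominators in Step 2 are thus $\gtrsim1$, and the errors remain $O(\eta^{1/4})$. ∎

### 6.2. Conditioning of the residual

**Lemma 11.** *Let $\mathbf J=F'(\vartheta^\star)$ for noiseless data. With probability at least $1-\delta/2$, we have $\|\mathbf J\dot\vartheta\|_P\gtrsim\|\dot\vartheta\|$ for all $\dot\vartheta$, on every subcarrier and for every normalization satisfying (12).*

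*Proof.* Fix a subcarrier and a normalization. The normalized coefficients have norms between $1/\kappa$ and $\kappa S$, and the determinants in (A1) are still at least $1/\kappa$ in modulus. The normalized symbols are independent and centered. Their variances $\sigma_i^2\gtrsim1$ do not depend on $p$.

Let $\|\dot\vartheta\|=1$. The derivative of $\mathbf c_k\chi(p\nu_k)$ is $\mathbf b_k(p)\chi(p\nu_k)$, where

$$
\mathbf b_k(p)=\dot{\mathbf c}_k+2\pi\sqrt{-1}\,(p/P)\,\dot\theta_k\mathbf c_k .
$$

The Gram matrix of $1$ and $p/P$ is uniformly positive definite, so $\sum_k\|\mathbf b_k\|_P^2\gtrsim1$. In the notation of Section 5.2, differentiation gives

$$
\mathbf J\dot\vartheta=-\langle\dot{\mathbf r}\rangle-\sum_ig_i\langle\dot{\mathbf h}_i\rangle,\qquad
\mathbb E\|\mathbf J\dot\vartheta\|_P^2=\|\langle\dot{\mathbf r}\rangle\|_P^2+\sum_i\sigma_i^2\|\langle\dot{\mathbf h}_i\rangle\|_P^2 .
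$$

Each bracket is a sum of $O(1)$ terms $A_\xi(p/P)\chi(p\xi)$. Here $\xi$ ranges over sums from (A3), and $A_\xi$ is affine with coefficients $O(1)$. Summation by parts bounds each cross term in its squared norm by $O(1/(P\Delta))$. If $A$ is the largest of the norms $\|A_\xi\|_P$ in all the brackets, then

$$
A^2\lesssim\mathbb E\|\mathbf J\dot\vartheta\|_P^2+\eta .\tag{13}
$$

We claim that $A\gtrsim1$.

For $\mathbf q\in\mathcal C_1\times\dots\times\mathcal C_K$, put $\lambda_{\mathbf q}(\mathbf v)=\det[\mathbf v,\mathbf c_{q_1},\dots,\mathbf c_{q_K}]$. For $q\in\mathcal C_i$, we have

$$
\operatorname{dist}(\mathbf v,\mathbb C\mathbf c_q)\lesssim\max_{\mathbf q:\,q_i=q}|\lambda_{\mathbf q}(\mathbf v)|,\qquad\|\mathbf v\|\lesssim\max_{\mathbf q}|\lambda_{\mathbf q}(\mathbf v)| .\tag{14}
$$

To see this, fix $\mathbf q$ with $q_i=q$ and a path $q'\in\mathcal C_i\setminus\{q\}$. Expand $\mathbf v=x_0\mathbf c_{q'}+\sum_hx_h\mathbf c_{q_h}$. By (A1), $\lambda_{\mathbf q}(\mathbf v)$ controls $x_0$. For $h\ne i$, replace $q_h$ by another path of transmitter $h$. The resulting determinant involves only $x_0$ and $x_h$, and the coefficient of $x_h$ has modulus at least $1/\kappa$. This proves the first inequality. Applying it to two different paths of $\mathcal C_i$ gives the second.

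The coefficients of $\langle\dot{\mathbf r}\rangle$ are $\lambda_{\mathbf q}(\mathbf b_\ell)$. By (14), $\|\mathbf b_\ell\|_P\lesssim A$ for every radar path.

In $\langle\dot{\mathbf h}_i\rangle$, a multiset containing $q\in\mathcal C_i$ twice has coefficient $\lambda_{\mathbf q}(\mathbf b_q)$ with $q_i=q$. By (14), there are scalar functions $x_q(p)$ with

$$
\|\mathbf b_q-x_q\mathbf c_q\|_P\lesssim A .
$$

For the reference path, (6) gives $[\mathbf b_o]_m=0$ and $[\mathbf c_o]_m=1$. Thus $\|x_o\|_P\lesssim A$.

Now let $q\ne o$ and $q_i=q$, and obtain $\mathbf q'$ from $\mathbf q$ by replacing $q$ with $o$. The multiset $\{o,q_1,\dots,q_K\}$ has coefficient

$$
\lambda_{\mathbf q}(\mathbf b_o)+\lambda_{\mathbf q'}(\mathbf b_q)=(x_o-x_q)\,\lambda_{\mathbf q}(\mathbf c_o)+O(A),
$$

with the error measured in $\|\cdot\|_P$. Since $|\lambda_{\mathbf q}(\mathbf c_o)|\ge1/\kappa$, we obtain $\|x_q\|_P\lesssim A$.

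Hence $\|\mathbf b_k\|_P\lesssim A$ for all paths, which proves the claim. By (13), $\mathbb E\|\mathbf J\dot\vartheta\|_P^2\gtrsim1$.

The real Gram matrix of $\mathbf J$ has $O(1)$ entries, each an average of $P$ independent terms of size $O(1)$. There are $M$ subcarriers and at most $(S(K+1))^K\le\Lambda^2$ normalizations. By Hoeffding's inequality and (7), with probability at least $1-\delta/2$ all these entries are within $\eta$ of their means. The lemma follows. ∎

### 6.3. Convergence

Work on the intersection of the two events above. Neither depends on the noise. Since $F$ is affine in $\mathbf y$,

$$
\|F(\vartheta^\star)\|_P\lesssim\varepsilon,\qquad\|F'(\vartheta^\star)-\mathbf J\|_{\rm op}\lesssim\varepsilon .
$$

On the unit ball around $\vartheta^\star$, the second derivatives of $F$ are $O(1)$ in $\|\cdot\|_P$. Indeed, each channel column has norm at most $2\kappa S^2$, and each differentiation in $\theta_k$ contributes a factor of modulus at most $2\pi$. By Lemma 11, $F'$ is injective with $\|F'^\dagger\|_{\rm op}\lesssim1$ on a ball of radius $\gtrsim1$. On this ball,

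$$
\vartheta_{t+1}-\vartheta^\star=F'(\vartheta_t)^\dagger\big[F'(\vartheta_t)(\vartheta_t-\vartheta^\star)-F(\vartheta_t)\big].
$$

Write $e_t=\|\vartheta_t-\vartheta^\star\|$. By Taylor's formula, there is a number $1\le\Gamma\lesssim1$ such that

$$
e_{t+1}\le\Gamma(e_t^2+\varepsilon)\qquad\text{whenever }e_t\le1/\Gamma .
$$

Put $u_t=2\Gamma e_t$. Then $u_{t+1}\le\max(u_t^2,4\Gamma^2\varepsilon)$. By Lemma 10 and the choice of constants, $u_0\le1/2$ and $4\Gamma^2\varepsilon\le1/2$. Induction gives $u_t\le\max(2^{-2^t},4\Gamma^2\varepsilon)$, which proves the error bound.

On each subcarrier, Steps 1 and 2 use $O(1)$ fast Fourier transforms and scans of length at most $2P/\eta$. Each refinement solves a least-squares problem with $2P$ rows and $O(1)$ columns. This gives the stated cost. ∎

## 7. Summary and Discussion

Multi-antenna DBD needs neither waveform subspaces nor array calibration. For $K$ multipath transmitters, the minimal array has $K+1$ antennas, regardless of the numbers of radars and paths. At this size, a number of samples proportional to the number of pulse and channel parameters identifies a generic scene. For independent symbols and separated paths, the same array permits efficient, exact and stable recovery.

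The two theorems have different scopes. Theorem 3 is a uniqueness statement for generic scenes. Its exceptional set could contain finite constellations or, when $K\ge2$, ULA signatures. Theorem 5 covers both, but requires Doppler separation and a record length that is polynomial in $S$, with an exponent proportional to $K$ that we have not optimized. Whether an efficient algorithm can attain the linear sample size (4) remains open.
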